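\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\kl}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal estimation of nonparametric graphical models:\\
conditioning without the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
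We determine, up to constant factors, the sample complexity of learning the
structure of smooth positive graphical models. For a sparse directed or
undirected model on $d$ nodes, with $s$-smooth factors of at most $r$ variables
and signal strength $c$, it is
\[
c^{-2-r/(2s)}\sqrt{\log d}+c^{-2}\log d .
\]
The rate is attained in polynomial time for every $s>0$. The main ingredient is
a conditional independence tester whose rate does not depend on the fixed number
of conditioning variables. It needs no knowledge of the graph and allows hidden
variables. It rests on an approximation theorem: every fixed-size marginal of
such a model has the approximation rate of a function of only $r$ variables.
We also obtain the optimal rate for learning these marginals in KL divergence.
\end{abstract}

\section{Introduction}

A graphical model records which variables of a large system interact directly.
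When the graph is unknown it must be estimated, and constraint-based methods such
as PC and FCI \cite{SGS} do this by running many conditional independence (CI)
tests. How many samples do they need, and could another method use fewer? Wang,
Gao, Tai, Aragam and Bhattacharyya \cite{WGTAB} answered these questions for
Gaussian polytrees. With $d$ nodes and faithfulness parameter $c$, the optimal
sample size is $\Theta(\log d/c^2)$, and a variant of PC attains it. Their paper
ends by asking for nonparametric bounds.

We answer that question for structure learning, both for polytrees and for sparse
graphs in general. The obstacle is conditioning. Without regularity assumptions,
CI testing with a continuous conditioning variable is impossible \cite{SP}. For
$s$-smooth densities, a test on $m$ variables needs order $c^{-2-m/(2s)}$ samples
in the worst case (Theorem~\ref{thm:lb} with $r=m$). Each extra conditioning
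variable thus costs a further power of $1/c$. One may hope to do better when the
variables come from a model with small factors. However, a test sees only a
marginal of the model, and integrating out the other variables creates
interactions of every order among those that remain.

We consider three problems for a density built from smooth factors of at most $r$
variables, some of which may be hidden:
\begin{enumerate}
\item (CI testing) How many samples are needed to test independence given a set
that is much larger than any factor?
\item (Distribution learning) How many are needed to learn all marginals of a
given size?
\item (Structure learning) How many are needed to recover the graph, up to Markov
equivalence?
\end{enumerate}
In all three, the effective dimension turns out to be $r$.

\subsection{Our Contributions}

We observe $n$ i.i.d.\ samples from a density on $[0,1]^d$ and allow failure
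probability $\delta$. Signal strength $c$ means conditional mutual information at
least $c^2$. For Gaussians this corresponds to a partial correlation of order
$c$. The model class is given in Definition~\ref{def:class}. Write
\begin{equation}\label{eq:rate}
n_r(c)=\frac{\sqrt{\log(d/\delta)}}{c^{\,2+r/(2s)}}+\frac{\log(d/\delta)}{c^2}.
\end{equation}

\paragraph{CI Testing}
For every fixed $m\ge r$, testing all CI statements on at most $m$ variables
takes $\Theta(n_r(c))$ samples. The number $m$ enters only the constant. For
example, take a pairwise Markov random field of degree $20$ with $s=2$. Testing
two nodes given a neighbourhood involves $22$ variables. A generic tester needs
order $c^{-7.5}$ samples, and ours needs order $c^{-2.5}$.

\paragraph{Distribution Learning}
Learning all marginals on at most $m$ variables to KL divergence $\eps$ takes
\begin{equation}\label{eq:dist}
n=\Theta\Big(\eps^{-1-r/(2s)}+\frac{\log(d/\delta)}{\eps}\Big)
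\end{equation}
samples.

\paragraph{Structure Learning}
The optimal sample complexity is $\Theta(n_r(c))$, with the following values of
$r$.
\begin{center}
\begin{tabular}{lll}
Graphs & Signal assumption & $r$\\\hline
DAGs of in-degree $q$ & strong faithfulness & $q+1$\\
Undirected graphs of bounded degree & edge strength only & factor size\\
Polyforests of any degree & strong tree-faithfulness & $3$\\
Directed forests of any degree & strong tree-faithfulness & $2$
\end{tabular}
\end{center}
The bounds match in $d$, $c$ and $\delta$ simultaneously, and all algorithms run
in polynomial time. The rate for DAGs persists under hidden confounding when
conditioning sets have bounded size (Corollary~\ref{cor:latent}).

\subsection{Other Related Work}

\paragraph{Nonparametric Structure Learning}
The closest work is that of Gao, Wang and Aragam \cite{GWA}. Under a condition on
hard instances, they state that learning a polyforest costs $\log d$ times an
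optimal CI test. This gives the rate $c^{-(5s+2)/(2s)}\log d$ in the smoothness
class of \cite{NBW}, with signal measured in total variation. Their class differs
from ours, in which the optimal rate does not have this product form (see
Section~\ref{sec:disc}). For bounded-degree DAGs with sufficiently smooth positive
densities, Jamshidi, Ganassali and Kiyavash \cite{JGK} obtain
$O(c^{-4}\log^2d)$ by running PC with a von Mises estimator. Liu et al.\
\cite{LXG} study smooth forest densities. We know of no earlier matching bounds
for general nonparametric DAGs or Markov random fields.

\paragraph{CI Testing}
Neykov, Balakrishnan and Wasserman \cite{NBW} give minimax rates for smooth
distributions with a low-dimensional conditioning variable. The discrete case is
studied in \cite{CDKS,BGPV,SST}. As in \cite{BGPV,WGTAB}, we use the fact that a
test does not need an accurate additive estimate of mutual information. The
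square-root dependence on $\log(1/\delta)$ is familiar from discrete identity
testing \cite{DGPP}.

\paragraph{Structured Density Estimation}
Stone \cite{Stone} showed that, in fixed dimension, a log-density with
interactions of order $r$ can be estimated at the $r$-dimensional rate.
Vandermeulen, Tai and Aragam \cite{VTA} give rates governed by clique size for
Markov random fields, and Vandermeulen and Ledent \cite{VL} give dimension-free
rates for finite mixtures of product densities. The marginals we need have
interactions of every order and need not be finite mixtures. Our proofs use
Smolyak's sparse-grid construction \cite{Smolyak}, bias correction around a pilot
estimate \cite{BM}, and Ingster's method for testing lower bounds \cite{IS}.

\section{Preliminaries and Tools}

\paragraph{Preliminary Notions}
The smoothness $s>0$, the bound $M>0$, and the integers $r\ge2$, $m$, $q$ and
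$\Delta$ are fixed. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on
them. Throughout, $d\ge2$, $c,\eps\in(0,1)$ and $\delta\in(0,1/3]$. In an upper
bound, $n\gtrsim a$ means $n\ge Ca$ for a large enough constant $C$. We write
$p_A$ for the marginal density of $X_A$, with $p_\emptyset=1$, and $I(U;W\mid S)$
for the conditional mutual information of $X_U$ and $X_W$ given $X_S$.

Let $s_0=\lceil s\rceil-1$. The H\"older norm $\|f\|_{C^s}$ of a function on a
unit cube is the least number that bounds $|\partial^\alpha f|$ for all
$|\alpha|\le s_0$ and bounds
$|\partial^\alpha f(x)-\partial^\alpha f(y)|/|x-y|_1^{s-s_0}$ for all
$|\alpha|=s_0$. Fixing some arguments of $f$ does not increase this norm.

\paragraph{Smooth Graphical Models}
Let $x^{i\to0}$ be $x$ with coordinate $i$ set to zero. A function $H$ has
\emph{width} at most $M$ if $\|H(x)-H(x^{i\to0})\|_{C^s}\le M$ for every $i$. The
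width bounds the total influence of any one variable.

\begin{definition}[Models of order $r$]\label{def:class}
A density $p$ on a unit cube belongs to $\cP_r$ if
\[
p(x)\propto\int e^{H(x,z)}\,\nu(dz),\qquad
H(x,z)=\sum_{|F|=r}g_F(x_F)+\sum_{|F|<r}g_F(x_F,z),
\]
where $\nu$ is a $\sigma$-finite measure on an arbitrary space, the $g_F$ are
measurable, and $H(\cdot,z)$ has width at most $M$ for every $z$.
\end{definition}

So each term has at most $r$ arguments, and all hidden variables together count
as the single argument $z$. The class is closed under taking marginals, because
discarded coordinates can be moved into $z$. For suitable $M$, it contains every
factor model in which each factor has at most $r$ variables, each observed
variable lies in boundedly many factors, and the logarithms of these factors have
uniformly bounded H\"older norm in the observed variables. Interactions among the
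hidden variables are unrestricted.

\paragraph{Graphical Definitions}
A density is Markov to a DAG $G$ if $p(x)=\prod_ip(x_i\mid x_{\mathrm{pa}(i)})$.
We call these conditional densities the \emph{mechanisms}. If $G$ has in-degree
$q$, each has at most $q+1$ arguments. A triple $i-l-j$ is \emph{unshielded} if
$i$ and $j$ are not adjacent, and it is a \emph{$v$-structure} if also
$i\to l\leftarrow j$. The skeleton and the $v$-structures determine the Markov
equivalence class, which is represented by the CPDAG. A \emph{polyforest} is a DAG
whose skeleton is a forest. A \emph{directed forest} is a DAG of in-degree at most
one. See \cite{SGS} for $d$-separation and the Markov properties.

\section{Testing and Learning Marginals}\label{sec:marg}

\subsection{Upper Bounds}

All our upper bounds come from the following approximation theorem.

\begin{theorem}\label{thm:approx}
For every $K\ge1$ and every set $A$ with $|A|\le m$, there is an explicit linear
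space $V$ of functions on $[0,1]^A$, of dimension $O(K)$, such that for all
$p\in\cP_r$,
\[
\inf_{f\in V}\|\log p_A-f\|_\infty\lesssim K^{-s/r}.
\]
\end{theorem}

Smoothness alone would give only $K^{-s/m}$. To improve on this, we expand each
factor over a ladder of scales. A component of $\log p_A$ that oscillates in many
coordinates must draw on the fine scales of several factors, so its size is a
product of several small numbers. Moreover, a factor affected by the integration
has at most $r-1$ arguments in $A$. This slack lets us use a ladder with only
$O(1)$ steps, which avoids the logarithmic losses of ordinary sparse grids.

For disjoint $U,W,S$ with union $A$, conditional independence is equivalent to
the vanishing of
\begin{equation}\label{eq:lambda}
\lambda=\log p_A+\log p_S-\log p_{U\cup S}-\log p_{W\cup S}.
\end{equation}
Our tester estimates the squared norm of the projection of $\lambda$ on $V$, up
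to a constant factor. Exact formulas are in Appendix~\ref{app:tester}.

\begin{algo}[\texttt{Sparse-CI}]\label{alg:ci}
\textbf{Input:} disjoint sets $U,W,S$, an accuracy $\gamma$, and three equal
batches of samples.
\begin{enumerate}
\item From the first batch, form a rough estimate $\wh p_B$ of each density $p_B$
in \eqref{eq:lambda}.
\item Replace each $\log p_B$ by $\log\wh p_B+p_B/\wh p_B-1$. The coefficients of
the resulting function in $V$ are linear in $p$ and have unbiased estimates.
\item Estimate these coefficients from the second batch and clip the estimates.
Estimate them again from the third batch.
\end{enumerate}
\textbf{Output:} the inner product $\wh I(U;W\mid S)$ of the two estimates.
\end{algo}

\begin{theorem}[CI tester]\label{thm:ci}
Suppose all marginals of $p$ on at most $m$ variables lie in $\cP_r$, as they do
when $p\in\cP_r$. There is a constant $C\ge1$ such that, for $\gamma\in(0,1)$ and
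$n\gtrsim n_r(\gamma)$, with probability at least $1-\delta$,
\[
C^{-1}I(U;W\mid S)-C\gamma^2\le\wh I(U;W\mid S)\le C\,I(U;W\mid S)+C\gamma^2
\]
for all disjoint $U,W,S$ of total size at most $m$. Each value of $\wh I$ is
computable in time polynomial in $n$.
\end{theorem}

Take $\gamma=c/(2C)$ and reject independence when $\wh I>c^2/(2C)$. Then, with
$n\gtrsim n_r(c)$ samples and probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\text{every test with $I=0$ accepts, and every test with $I\ge c^2$ rejects.}
\end{equation}
The tester does not need the exact values of $r$ and $s$
(Remark~\ref{rem:adapt}).

\begin{theorem}[Distribution learning]\label{thm:dist}
Let $p\in\cP_r$ and $n\gtrsim\eps^{-1-r/(2s)}+\eps^{-1}\log(d/\delta)$. There are
estimators $\wt p_A$ such that, with probability at least $1-\delta$,
$\kl{p_A}{\wt p_A}\le\eps$ for all $|A|\le m$.
\end{theorem}

\subsection{Lower Bounds}

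Both rates are optimal, even without hidden variables.

\begin{theorem}\label{thm:lb}
Let $d,m\ge r$, and let $c$ and $\eps$ be below a small constant. A procedure that
achieves \eqref{eq:good} with probability $1-\delta$ for all $p\in\cP_r$ needs
$n=\Omega(n_r(c))$. A procedure with the guarantee of Theorem~\ref{thm:dist} needs
$n=\Omega(\eps^{-1-r/(2s)}+\eps^{-1}\log(d/\delta))$.
\end{theorem}

\section{Optimal Nonparametric Structure Learning}\label{sec:struct}

\subsection{Strong Faithfulness}

\begin{definition}\label{def:faith}
A density is \emph{$c$-strong faithful at level $q$} to a DAG $G$ if
$I(i;j\mid S)\ge c^2$ whenever $S\subseteq[d]\setminus\{i,j\}$, $|S|\le q$, and
either
\begin{enumerate}
\item $i$ and $j$ are adjacent, or
\item $i\to l\leftarrow j$ is a $v$-structure for some $l\in S$.
\end{enumerate}
\end{definition}

Level one is the strong tree-faithfulness of \cite{WGTAB}, with mutual information
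in place of squared partial correlation. We consider four classes, each with its
own value of $r$.
\begin{enumerate}
\item[(a)] \emph{DAGs} ($r=q+1$, $q\ge1$). The density is Markov and $c$-strong
faithful at level $q$ to a DAG of in-degree at most $q$, and $\log p$ has width at
most $M$.
\item[(b)] \emph{Undirected graphs} (any $2\le r\le\Delta+1$). The density lies in
$\cP_r$ and is Markov to an undirected graph of degree at most $\Delta$. Every edge
$ij$ has $I(i;j\mid[d]\setminus\{i,j\})\ge c^2$.
\item[(c)] \emph{Polyforests} ($r=3$). The density is Markov and $c$-strong
faithful at level one to a polyforest, and the logarithm of each mechanism has
H\"older norm at most $M$. Neither degrees nor width are bounded.
\item[(d)] \emph{Directed forests} ($r=2$). As in (c), with in-degree at most one.
\end{enumerate}
The target is the graph in (b) and the CPDAG otherwise.

\subsection{Structure Learning Upper Bounds}

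For directed models we use the following version of PC. At level one it is the
\texttt{PC-Tree} algorithm of \cite{WGTAB} with a new tester.

\begin{algo}[\texttt{Sparse-PC}]\label{alg:pc}
\textbf{Input:} the samples, a level $q$, and the signal strength $c$.
\begin{enumerate}
\item For each pair $i,j$ and each $S\subseteq[d]\setminus\{i,j\}$ with
$|S|\le q$, test $I(i;j\mid S)=0$ with \texttt{Sparse-CI}.
\item Join $i$ and $j$ if all their tests reject.
\item Orient an unshielded triple $i-l-j$ as a $v$-structure unless some accepted
test for $i,j$ has $l\in S$.
\end{enumerate}
\textbf{Output:} the CPDAG obtained by applying Meek's rules \cite{Meek}.
\end{algo}

For undirected models, we estimate the neighbourhood of $i$ by a smallest set $S$
with $|S|\le\Delta$ for which the test of $I(i;W\mid S)=0$ accepts for every
$W\subseteq[d]\setminus(S\cup\{i\})$ with $1\le|W|\le\Delta$.

\begin{theorem}\label{thm:sub}
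In each of the classes (a)--(d), if $n\gtrsim n_r(c)$, the target is recovered
exactly with probability at least $1-\delta$, in time polynomial in $n$ and $d$.
\end{theorem}

With hidden variables, separating sets can be much larger than the in-degree.
This does not affect the rate.

\begin{corollary}\label{cor:latent}
Let $p$ be the observed marginal of a Bayesian network of in-degree at most $q$
with any number of hidden nodes. Suppose each observed node has at most $\Delta$
neighbours, and each mechanism involving an observed node has a logarithm of
H\"older norm at most $M$ in its observed arguments. Consider a deterministic
algorithm that, when run with a CI oracle, asks only queries on at most $m$
variables, each having $I=0$ or $I\ge c^2$. When run with \texttt{Sparse-CI} and
$n\gtrsim n_{q+1}(c)$, it returns its oracle output with probability at least
$1-\delta$.
\end{corollary}

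This applies to FCI and RFCI under sparsity and strong faithfulness conditions of
the kind used for Gaussian models in \cite{CMKR}.

\subsection{Structure Learning Lower Bounds}

\begin{theorem}\label{thm:slb}
Let $d\ge r$ and let $c$ be below a small constant. In each of the classes
(a)--(d), an estimator that recovers the target with probability at least
$1-\delta$ throughout the class needs $n=\Omega(n_r(c))$. In class (a), this holds
even if $I(i;j\mid S)\ge c^2$ is required whenever $S$ fails to $d$-separate $i$
and $j$.
\end{theorem}

The proof splits the nodes into groups of size $r$ and hides a rapidly oscillating
interaction in one unknown group. The interaction changes the graph but leaves
every proper marginal of the group unchanged.

\section{Comparison and Discussion}\label{sec:disc}

Put $K=c^{-r/s}$ and $L=\log(d/\delta)$. By \eqref{eq:rate} and \eqref{eq:dist},
learning the structure and learning the marginals to accuracy $\eps=c^2$ cost,
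respectively,
\[
\frac{\sqrt{KL}+L}{c^2}\qquad\text{and}\qquad\frac{K+L}{c^2}.
\]
When $L\ll K$, structure learning is strictly cheaper. When $L\gtrsim K$, both
rates reduce to the Gaussian polytree rate $L/c^2$ of \cite{WGTAB}.

Structure learning can also be cheaper than one generic CI test. For DAGs of
in-degree $q$, PC runs tests on $q+2$ variables. For fixed $d$ and small $c$,
Algorithm~\ref{alg:pc} recovers the whole CPDAG from fewer samples than any single
such test would need to be reliable over all $s$-smooth positive densities. For
polyforests the exponent of $c$ does equal that of a generic three-variable test,
but the leading term carries $\sqrt{\log d}$ in place of $\log d$.

Our constants grow very quickly with $m$, and we make no claim that the tester is
practical in its present form. Positivity of the densities is used throughout.
Three questions remain open here: the right dependence on $m$, the rates for
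densities that may vanish, and whether the width bound in class (a) can be
replaced by smoothness of the mechanisms alone, as it can for polyforests.

\appendix
\section{Proofs of Section~\ref{sec:marg}}

\subsection{Preliminaries}

Fix the integer constants
\[
T=\lceil m\max(1,1/s)\rceil,\qquad J=rT,\qquad D=\lceil sT\rceil .
\]
We write $\|\cdot\|_a$ for the Lebesgue $L^a$ norm on the unit cube.

\paragraph{Grids}
Let $|A|\le m$ and let $N\ge1$ be an integer. For $t\in\mathbb Z_{\ge0}^A$, the
\emph{grid $t$} cuts coordinate $i$ into $N^{t_i}$ equal intervals. It has
$N^{|t|}$ cells, where $|t|=\sum_it_i$. Let $V_t$ be the space of functions that,
on each cell, are polynomials of degree at most $D$ in each variable. Let $\Pi_t$
be the orthogonal projection on $V_t$. For a constant $J'$, put
\[
V(N,J')=\sum_{|t|\le J'}V_t ,
\]
and let $\Pi$ be the orthogonal projection on this space. The sum has $O(1)$
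terms, so the dimension is $O(N^{J'})$. Padding $t$ with zeros shows that this
space contains the corresponding space for any $B\subseteq A$.

The $\Pi_t$ are tensor products of projections on nested univariate spaces. Hence
$\Pi_t\Pi_{t'}=\Pi_{\min(t,t')}$, and
\begin{equation}\label{eq:proj}
\Pi=\mathrm{Id}-\prod_t(\mathrm{Id}-\Pi_t)=\sum_t\omega_t\Pi_t,\qquad
\|\Pi f\|_2^2\le\sum_t\|\Pi_tf\|_2^2\lesssim\|f\|_2^2 .
\end{equation}
Here $t$ ranges over $|t|\le J'$, and the $\omega_t$ are integers of size $O(1)$.

\paragraph{Blocks}
A \emph{block} is a pair $(t,\alpha)$ with $|t|\le J'$ and
$\alpha\in\{0,\dots,D\}^A$. There are $O(1)$ blocks. Fix one, and let
$k=N^{|t|}$. For a cell $Q$, let $\phi_Q$ be the tensor Legendre polynomial of
index $\alpha$ on $Q$, scaled to have mean square one on $Q$ and extended by zero.
Then $\|\phi_Q\|_\infty\lesssim1$. On $\mathbb R^k$ we use the normalized inner
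product $\ip uv=k^{-1}\sum_Qu_Qv_Q$ and the corresponding normalized norms
$|\cdot|_a$. Define
\[
\theta_Q(f)=k\int f\phi_Q,\qquad f_v=\sum_Qv_Q\phi_Q .
\]
Because the cells are disjoint,
\[
\ip v{\theta(f)}=\int ff_v,\qquad\|f_v\|_2=|v|_2,\qquad
\|f_v\|_a\lesssim|v|_a,\qquad|\theta(f)|_\infty\le\|f\|_\infty .
\]
Summing over the blocks with grid $t$ gives $\Pi_tf=\sum_\alpha f_{\theta(f)}$ and
$\|\Pi_tf\|_2^2=\sum_\alpha|\theta(f)|_2^2$. In particular, \eqref{eq:proj} implies
$\|\Pi f\|_\infty\lesssim\|f\|_\infty$.

Besides Bernstein's inequality, we use the following form of Talagrand's
inequality.

\begin{fact}[\cite{Bousquet}]\label{fact:tal}
Let $Z=\sup_g n^{-1}\sum_{i=1}^ng(\xi_i)$, where the $\xi_i$ are i.i.d.\ and $g$
ranges over a countable class of centered functions with $|g|\le u$ and variance
at most $\sigma^2$. With probability at least $1-e^{-L}$,
\[
Z\le2\E Z+\sigma\sqrt{2L/n}+4uL/(3n).
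\]
\end{fact}

\subsection{Proof of Theorem~\ref{thm:approx}}

Since $\cP_r$ is closed under marginals, it suffices to consider a density
$p\in\cP_r$ on $[0,1]^A$ with $|A|\le m$.

\begin{lemma}\label{lem:canon}
There are a probability measure $\pi$ and a number $Z\asymp1$ such that
\[
p(x)=\frac1Z\int\exp\Big(\sum_{E\subseteq A,\ 1\le|E|\le r}f_E(x_E,z)\Big)\pi(dz),
\]
where $\|f_E(\cdot,z)\|_{C^s}\le2^rM$, and $f_E$ does not depend on $z$ when
$|E|=r$. In particular, $1/\Gamma\le p\le\Gamma$ for a constant $\Gamma$.
\end{lemma}

\begin{proof}
For $E\subseteq A$ put
$f_E(x_E,z)=\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}H(x_{E'},0_{A\setminus E'},z)$.
M\"obius inversion gives $H=\sum_Ef_E$. The alternating sum annihilates $g_F$
unless $F\supseteq E$. So $f_E=0$ for $|E|>r$, and $f_E$ is free of $z$ for
$|E|=r$. For nonempty $E$, fix $i\in E$ and pair the sets $E'$ that differ only in
$i$. The width bound then gives the norm bound. Thus $H(x,z)-H(0,z)$ is bounded, so
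$e^{H(0,z)}\nu(dz)$ is a finite nonzero measure. Let $\pi$ be its normalization.
\end{proof}

\begin{lemma}\label{lem:approx}
In the supremum norm,
\begin{enumerate}
\item[(i)] $\log p$ is within $O(N^{-sT})$ of $V(N,J)$;
\item[(ii)] $p$ is within $O(N^{-sT})$ of $V(N,J+m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r'\in\{r-1,r\}$, let $\cE$ be the family of nonempty subsets of $A$ of size
at most $r'$, and let $\Psi$ be the identity or the logarithm. We claim that
\begin{equation}\label{eq:claim}
\Phi=\Psi\Big(\int e^{\sum_{E\in\cE}f_E}\,d\pi\Big)
\quad\text{is within $O(N^{-sT})$ of}\quad V(N,r'T+m).
\end{equation}

\emph{Step 1: a ladder of scales.}
For $0\le j<T$, cut $[0,1]^E$ into cubes of side $N^{-(j+1)}$. On each cube, let
$f_E^j(\cdot,z)$ be the Taylor polynomial of $f_E(\cdot,z)$ of degree $s_0$ at the
center. Put $f_E^T=f_E$. Taylor's theorem gives
$|f_E^j-f_E|\lesssim N^{-s(j+1)}$, so
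\begin{equation}\label{eq:inc}
|f_E^j-f_E^{j-1}|\lesssim N^{-sj}\qquad(1\le j\le T).
\end{equation}
For $\tau\in\{0,\dots,T\}^{\cE}$, let $\Phi_\tau$ be $\Phi$ with each $f_E$ replaced
by $f_E^{\tau_E}$. Define the mixed difference
\[
\nabla_\tau=\sum_{e\in\{0,1\}^{\cE},\ e\le\tau}(-1)^{|e|}\Phi_{\tau-e}.
\]
Telescoping in each coordinate of $\tau$ gives $\Phi=\sum_\tau\nabla_\tau$. This
sum has $O(1)$ terms.

\emph{Step 2: mixed differences are small.}
Fix $x$ and $\tau$, and let $\cE_+=\{E:\tau_E\ge1\}$. For $u\in[0,1]^{\cE_+}$ put
\[
Y(u)=\int\exp\Big(\sum_{E\in\cE\setminus\cE_+}f_E^0+
\sum_{E\in\cE_+}\big[f_E^{\tau_E-1}+u_E(f_E^{\tau_E}-f_E^{\tau_E-1})\big]\Big)d\pi .
\]
Then $Y\asymp1$. For $\mathcal S\subseteq\cE_+$, let $\partial_{\mathcal S}$ denote
one derivative in each $u_E$ with $E\in\mathcal S$. By \eqref{eq:inc},
$|\partial_{\mathcal S}Y|\lesssim\prod_{E\in\mathcal S}N^{-s\tau_E}$. The
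fundamental theorem of calculus gives
$\nabla_\tau(x)=\int\partial_{\cE_+}\Psi(Y(u))\,du$. By the chain rule, the
integrand is a sum, over partitions $\{\mathcal S_1,\dots,\mathcal S_a\}$ of
$\cE_+$, of the terms $\Psi^{(a)}(Y)\prod_i\partial_{\mathcal S_i}Y$. Therefore
\[
|\nabla_\tau|\lesssim N^{-s|\tau|}.
\]
Dropping the terms with $|\tau|\ge T$ thus changes $\Phi$ by $O(N^{-sT})$. What
remains is a combination, with bounded coefficients, of the $\Phi_\tau$ with
$|\tau|<T$.

\emph{Step 3: the remaining terms live on small grids.}
Let $|\tau|<T$, so that no $\tau_E$ equals $T$. Put $t_i=1+\max_{E\ni i}\tau_E$.
Then
\[
|t|\le m+\sum_E|E|\,\tau_E\le m+r'T.
\]
On each cell of the grid $t$, every $f_E^{\tau_E}(\cdot,z)$ is a single polynomial
whose coefficients are bounded uniformly in $z$. Hence $\Phi_\tau$ is smooth on the
cell, and its derivatives up to order $D+1$ are $O(1)$. The sides of the cell are
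at most $1/N$. By Taylor's theorem, $\Phi_\tau$ is within
$O(N^{-D-1})=O(N^{-sT})$ of $V_t$. This proves \eqref{eq:claim}.

Part (ii) is \eqref{eq:claim} with $r'=r$ and $\Psi$ the identity. For (i), the
terms with $|E|=r$ come out of the integral:
\[
\log p=-\log Z+\sum_{|E|=r}f_E+\log\int e^{\sum_{1\le|E|<r}f_E}\,d\pi .
\]
For $|E|=r$, the function $f_E$ is within $O(N^{-sT})$ of $f_E^{T-1}\in V_t$, where
$t=T\mathbf 1_E$ and $|t|=J$. The last term is covered by \eqref{eq:claim} with
$r'=r-1$, because $(r-1)T+m\le J$.
\end{proof}

Theorem~\ref{thm:approx} is part (i) with $N=\lceil K^{1/J}\rceil$.

\subsection{Two Estimation Lemmas}

Fix $\gamma\in(0,1)$ and $L\ge1$. In this subsection and the next, $n$ is the size
of one batch, and we assume
\begin{equation}\label{eq:param}
\gamma^{-r/s}\le K\le\gamma^{-J/m},\qquad n\ge\frac{\sqrt{KL}+L}{\gamma^2}.
\end{equation}
The default choice is $K=\gamma^{-r/s}$, which is allowed because $T\ge m/s$. Put
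$N=\lceil K^{1/J}\rceil$ and $N_0=\lceil K^{1/(2J)}\rceil$. Then
\begin{equation}\label{eq:sizes}
N^{-sT}\le\gamma,\qquad N^J\lesssim K,\qquad
N_0^{-sT}\le\sqrt\gamma,\qquad N_0^{J+m}\lesssim\sqrt{K/\gamma}.
\end{equation}

\begin{lemma}[Pilot estimate]\label{lem:pilot}
Let $p\in\cP_r$ be a density of at most $m$ variables. From $n$ samples one can
compute a function $\wh p$ with values in $[1/\Gamma,\Gamma]$ such that
$\|\wh p-p\|_4^2\lesssim\gamma$ with probability $1-O(e^{-L})$.
\end{lemma}

\begin{proof}
Fix a block of $V(N_0,J+m)$ with $k$ cells, and let $\theta=\theta(p)$, so that
$|\theta|_\infty\le\Gamma$. Let $\bar\theta_Q=(k/n)\sum_i\phi_Q(X^{(i)})$ and
$e=\bar\theta-\theta$. Let $\wh\theta$ be $\bar\theta$ clipped to
$[-\Gamma,\Gamma]$. Then $|\wh\theta_Q-\theta_Q|\le\min(|e_Q|,2\Gamma)$.

Suppose $v\in\{0,\pm1\}^k$ has $j$ nonzero entries. Then $\ip ve$ is the centered
average of the variables $f_v(X^{(i)})$, which are $O(1)$ and have variance at most
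$\Gamma j/k$. Bernstein's inequality gives
$\Pr(\ip ve\ge uj/k)\le\exp(-c_1nu^2j/k)$ for $0<u\le2\Gamma$ and a constant
$c_1>0$. A union bound over $v$ yields
\begin{equation}\label{eq:level}
\Pr\big(\text{at least $j$ cells have }|e_Q|\ge u\big)\le(2k)^je^{-c_1nu^2j/k}.
\end{equation}

By \eqref{eq:param} and \eqref{eq:sizes},
$n\gamma/k\gtrsim\gamma^{-1/2}\gtrsim\log(2k)$. Put $u_i=2^iC_1\sqrt\gamma$ and
$y_i=c_1nu_i^2/k=4^iy_0$ for $i\ge0$, with the constant $C_1$ so large that
$y_0\ge3\log(2k)$. For $u_i\le2\Gamma$, apply \eqref{eq:level} with $u=u_i$ and
$j=\lfloor3L/y_i\rfloor+1$. The right side is at most
\[
e^{-2jy_i/3}\le e^{-L-y_i/3}\le e^{-L}\,2^{-4^i}.
\]
So with probability at least $1-e^{-L}$, for all such $i$, the fraction of cells
with $|e_Q|\ge u_i$ is at most $3L/(c_1nu_i^2)$. On this event,
\[
|\wh\theta-\theta|_4^4\le u_0^4+\sum_{i:\,u_i\le2\Gamma}(2u_i)^4\frac{3L}{c_1nu_i^2}
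\lesssim\gamma^2+\frac Ln\lesssim\gamma^2 .
\]

Let $\wh p$ be $\sum_{(t,\alpha)}\omega_tf_{\wh\theta}$, clipped to
$[1/\Gamma,\Gamma]$. By \eqref{eq:proj}, the unclipped function is within
$O(\sqrt\gamma)$ of $\Pi p$ in $L^4$. Since $\Pi$ is bounded on $L^\infty$,
Lemma~\ref{lem:approx}(ii) and \eqref{eq:sizes} give
$\|\Pi p-p\|_\infty\lesssim\sqrt\gamma$. Clipping does not increase the error.
\end{proof}

The function $\wh p$ is piecewise Lipschitz, with both the number of pieces and
the Lipschitz constant polynomial in $1/\gamma$. We may therefore replace it, at
uniform cost $\sqrt\gamma$, by a step function on a grid of polynomial size. All
integrals in the tester then become finite sums.

\begin{lemma}[Squared norm of a mean]\label{lem:mean}
Let $b$ be a constant and $k\lesssim K$. Let $\xi\in\mathbb R^k$ be a random vector
with mean $\mu$ such that, for all $v$,
\[
|\mu|_\infty\le b,\qquad|\ip v\xi|\le b|v|_\infty,\qquad
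\E\ip v\xi^2\le b^2|v|_2^2 .
\]
Let $\bar\xi$ and $\bar\xi'$ be the averages of two independent batches of $n$
copies of $\xi$. Put $\Lambda=\sqrt{(K+L)/L}$, and let $\wh\mu$ be $\bar\xi$ clipped
coordinatewise to $[-2b\Lambda,2b\Lambda]$. With probability at least $1-5e^{-L}$,
\[
|\wh\mu-\mu|_2^2\lesssim\frac{K+L}n,\qquad
\Big|\ip{\wh\mu}{\bar\xi'}-|\mu|_2^2\Big|\le\frac12|\mu|_2^2+
O\Big(\frac{\sqrt{KL}+L}n\Big).
\]
\end{lemma}

\begin{proof}
Let $e=\bar\xi-\mu$ and $R=C_2\sqrt{(K+L)/n}$, and put
\[
\mathcal F=\{v:|v|_\infty\le3b\Lambda,\ |v|_2\le R\}.
\]
Summing over an orthonormal basis gives $\E|e|_2^2\le b^2k/n$. Apply
Fact~\ref{fact:tal} to a countable dense subset of $\mathcal F$. With probability
at least $1-e^{-L}$,
\begin{equation}\label{eq:sup}
\sup_{v\in\mathcal F}\ip ve\le2bR\sqrt{k/n}+bR\sqrt{2L/n}+8b^2\Lambda L/n\le R^2/2 .
\end{equation}
The last step holds for a large constant $C_2$, because $\Lambda L\le K+L$.

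Write $e=v+w$, where $v=\wh\mu-\mu$ and $w=\bar\xi-\wh\mu$. Then
$|v|_\infty\le3b\Lambda$. Wherever $w_Q\ne0$, the entry $v_Q$ has the same sign as
$w_Q$ and $|v_Q|\ge b\Lambda$. Hence
\[
\ip ve\ge|v|_2^2+b\Lambda|w|_1 .
\]
If $|v|_2>R$, then $Rv/|v|_2$ lies in $\mathcal F$ and violates \eqref{eq:sup}. So
$|v|_2\le R$, which is the first claim. It follows that $v\in\mathcal F$, and
\eqref{eq:sup} gives $|w|_1\le R^2/(2b\Lambda)\lesssim\Lambda L/n$.

For the second claim, write
\[
\ip{\wh\mu}{\bar\xi'}-|\mu|_2^2=\ip\mu e-\ip\mu w+\ip{\wh\mu}{\bar\xi'-\mu}.
\]
The middle term is at most $b|w|_1$ in absolute value. Apply Bernstein's inequality
to the first term, and to the last term conditionally on $\bar\xi$. Outside a
further event of probability $4e^{-L}$,
\[
|\ip\mu e|\lesssim|\mu|_2\sqrt{L/n}+L/n,\qquad
|\ip{\wh\mu}{\bar\xi'-\mu}|\lesssim(|\mu|_2+R)\sqrt{L/n}+\Lambda L/n .
\]
Finally, $R\sqrt{L/n}=C_2\Lambda L/n$ and $\Lambda L\le\sqrt{KL}+L$. The terms
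$O(|\mu|_2\sqrt{L/n})$ total at most $\frac12|\mu|_2^2+O(L/n)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:ci} and~\ref{thm:dist}}\label{app:tester}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
Fix $U,W,S$ with union $A$, and write \eqref{eq:lambda} as
$\lambda=\sum_Ba_B\log p_B$ with $a_B=\pm1$. By Lemma~\ref{lem:canon}, $\lambda$ is
bounded and $p_A\asymp1$. Since $p_Ae^{-\lambda}$ is a density,
\begin{equation}\label{eq:I}
I(U;W\mid S)=\int p_A\,(\lambda+e^{-\lambda}-1)\asymp\|\lambda\|_2^2 .
\end{equation}
Let $\Pi$ project on $V(N,J)$. Lemma~\ref{lem:approx}(i) and \eqref{eq:sizes} give
$\|\lambda-\Pi\lambda\|_2\lesssim\gamma$.

Compute the pilots $\wh p_B$ from the first batch, with $\wh p_\emptyset=1$.
Condition on this batch, and suppose the conclusion of Lemma~\ref{lem:pilot} holds
for each pilot. Put
\[
\wt\lambda=\sum_Ba_B\big(\log\wh p_B+p_B/\wh p_B-1\big).
\]
This function is bounded, and $|\wt\lambda-\lambda|\lesssim\sum_B(p_B-\wh p_B)^2$
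pointwise. Therefore
\begin{equation}\label{eq:lin}
\|\wt\lambda-\lambda\|_2\lesssim\gamma,\qquad
\|\Pi\wt\lambda-\lambda\|_2\lesssim\gamma .
\end{equation}

Fix a block of $V(N,J)$ with $k\lesssim K$ cells. For a fresh sample $X$, define
\[
\xi_Q=\sum_Ba_B\Big[\theta_Q(\log\wh p_B-1)+
\frac{k}{\wh p_B(X_B)}\int\phi_Q(X_B,y)\,dy\Big],
\]
where $y$ ranges over $[0,1]^{A\setminus B}$. Then $\E\xi=\theta(\wt\lambda)$, whose
entries are bounded. Also
\[
\ip v\xi=\sum_Ba_B\Big[\int f_v\,(\log\wh p_B-1)+
\frac1{\wh p_B(X_B)}\int f_v(X_B,y)\,dy\Big].
\]
This is $O(|v|_\infty)$. By Jensen's inequality and $p_B\le\Gamma$, its second
moment is $O(\|f_v\|_2^2)=O(|v|_2^2)$. So Lemma~\ref{lem:mean} applies to the second
and third batches. The output of Algorithm~\ref{alg:ci} is
\[
\wh I(U;W\mid S)=\sum_{\text{blocks}}\ip{\wh\mu}{\bar\xi'} .
\]

Let $\Sigma=\sum_{\text{blocks}}|\theta(\wt\lambda)|_2^2=\sum_t\|\Pi_t\wt\lambda\|_2^2$.
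By Lemma~\ref{lem:mean} and \eqref{eq:param},
$|\wh I-\Sigma|\le\Sigma/2+O(\gamma^2)$. By \eqref{eq:proj} and \eqref{eq:lin},
\[
\tfrac12\|\lambda\|_2^2-O(\gamma^2)\le\Sigma\lesssim\|\lambda\|_2^2+\gamma^2 .
\]
Together with \eqref{eq:I}, this proves the claimed bounds for one triple with
probability $1-O(e^{-L})$. There are at most $(3d+1)^m$ triples, so
$L\asymp\log(d/\delta)$ suffices for a union bound. With $K=\gamma^{-r/s}$,
condition \eqref{eq:param} then follows from $n\gtrsim n_r(\gamma)$. All grids have
size polynomial in $1/\gamma$, and hence in $n$.
\end{proof}

\begin{remark}\label{rem:adapt}
Suppose we know only that $r\le m$ and $s\in[s_1,s_2]$, where $s_1>0$. The proofs
allow any larger constants $T$ and $D$ with $D\ge sT$. Choose a multiple $J$ of
$m!$ with $J\ge m^2\max(1,1/s_1)$, and set $D=\lceil s_2J\rceil$. Let $K$ be the
largest number at most $\gamma^{-J/m}$ that meets the sample size condition in
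\eqref{eq:param}. The algorithm now uses neither $r$ nor $s$. The analysis applies
with $T=J/r$ whenever $n\gtrsim n_r(\gamma)$ for the true $r$ and $s$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Repeat the construction with the single term $\lambda=\log p_A$, with
$K=\gamma^{-r/s}$ and batch size $n\ge2(K+L)/\gamma^2$. This implies
\eqref{eq:param}. By the first claim of Lemma~\ref{lem:mean}, \eqref{eq:proj} and
\eqref{eq:lin}, the function $\wh\lambda=\sum_{(t,\alpha)}\omega_tf_{\wh\mu}$
satisfies $\|\wh\lambda-\lambda\|_2\lesssim\gamma$. This remains true after clipping
$\wh\lambda$ to $[-\log\Gamma,\log\Gamma]$. After clipping, put
$\wt p_A\propto e^{\wh\lambda}$ and $g=\wh\lambda-\lambda$. Since $g$ is bounded,
\[
\kl{p_A}{\wt p_A}=\log\E_{p_A}e^g-\E_{p_A}g\le\E_{p_A}(e^g-1-g)\lesssim\gamma^2 .
\]
Take $\gamma$ to be a small multiple of $\sqrt\eps$, and take a union bound over
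$A$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}\label{app:hard}

One family of hard instances serves for all our lower bounds. Let $p_0$ be a
density on $[0,1]^r$ with $\|p_0-1\|_{C^s}\le\kappa$, where $\kappa$ is a small
constant. Let $\beta(x)=\prod_{i=1}^r\beta_0(x_i)$, where $\beta_0\ne0$ is infinitely
differentiable, has compact support in $(0,1)$, and integrates to zero. For
$0<\rho\le\kappa$, split the cube into
\[
k=\lfloor(\kappa/\rho)^{1/s}\rfloor^r\asymp\rho^{-r/s}
\]
equal subcubes $Q$. Let $\beta_Q$ be $\beta$ transported to $Q$ with its height
unchanged, and set
\[
p_\sigma=p_0+\rho\sum_Q\sigma_Q\beta_Q,\qquad\sigma\in\{\pm1\}^k .
\]
The perturbation has H\"older norm at most $C\rho k^{s/r}\le C\kappa$, where $C$
depends only on $r$ and $s$. Fix $\kappa$ so small that $p_0$ and all $p_\sigma$ are
at least $1/2$ and their logarithms have H\"older norm at most $M/2$.

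Integrating out any coordinate removes the perturbation, so $p_\sigma$ and $p_0$
have the same proper marginals. If $X_1$ and $X_2$ are independent given the other
coordinates under $p_0$, then under $p_\sigma$, by Pinsker's inequality,
\begin{equation}\label{eq:signal}
I(1;2\mid\{3,\dots,r\})=\kl{p_\sigma}{p_0}\ge\tfrac12\rho^2\|\beta\|_1^2 .
\end{equation}

Form $g=\lfloor d/r\rfloor$ disjoint groups of $r$ nodes. Under $P_0$, the groups are
independent with density $p_0$, and leftover nodes are independent and uniform.
Under $P_{j,\sigma}$, group $j$ has density $p_\sigma$ instead. All these
distributions lie in $\cP_r$, with no hidden variable.

\begin{lemma}\label{lem:hard}
A test that distinguishes $P_0$ from every $P_{j,\sigma}$, with both error
probabilities at most $\delta$, needs $n=\Omega(n_r(\rho))$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the likelihood ratio of the uniform mixture of the
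$P_{j,\sigma}^{\otimes n}$ with respect to $P_0^{\otimes n}$. Put
$w_Q=\rho^2\int\beta_Q^2/p_0\lesssim\rho^2/k$. Pairs of alternatives in different
groups contribute one to the second moment of $\mathcal L$. Hence
$\E_0\mathcal L^2=1+(Z-1)/g$, where
\[
Z=\E_{\sigma,\sigma'}\Big(1+\sum_Q\sigma_Q\sigma'_Qw_Q\Big)^n
\le\prod_Q\cosh(nw_Q)\le\exp\big(C\min\{n^2\rho^4/k,\ n\rho^2\}\big).
\]
Cauchy--Schwarz on the rejection region gives
$(1-\delta)^2\le\delta\,\E_0\mathcal L^2$. Since $\delta\le1/3$, this implies
$Z\ge1+g/(9\delta)$, so $\log Z\gtrsim\log(d/\delta)$. Both terms in the minimum are
therefore $\Omega(\log(d/\delta))$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $p_0$ be uniform. For testing, take $\rho=\sqrt2\,c/\|\beta\|_1$. By
\eqref{eq:signal}, a procedure achieving \eqref{eq:good} distinguishes $P_0$ from
every $P_{j,\sigma}$, and Lemma~\ref{lem:hard} applies.

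For learning, take $\rho=12\sqrt\eps/\|\beta\|_1$. By Pinsker's inequality, a
successful estimator is within $\sqrt{2\eps}$ in $L^1$ of the density of each
group. Since $\|p_\sigma-p_0\|_1=12\sqrt\eps$, Lemma~\ref{lem:hard} gives
$n=\Omega(\eps^{-1}\log(d/\delta))$. Next, for small $\eps$ the number $k$ is large,
and the Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsybakov} provides $2^{k/8}$ sign
vectors at pairwise Hamming distance at least $k/8$. Their densities are at least
$3\sqrt\eps>2\sqrt{2\eps}$ apart in $L^1$, and have pairwise KL divergence
$O(\eps)$. Fano's inequality gives $n=\Omega(k/\eps)=\Omega(\eps^{-1-r/(2s)})$.
\end{proof}

\section{Proofs of Section~\ref{sec:struct}}

\subsection{Proof of Theorem~\ref{thm:sub}}

In each class we check that Theorem~\ref{thm:ci} applies and that
\eqref{eq:good} implies exact recovery. The number of tests is $d^{O(1)}$.

\paragraph{Class (a)}
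The function $\log p$ is a sum of terms with at most $q+1$ arguments, so
$p\in\cP_{q+1}$. Take $m=q+2$. For an adjacent pair, all tests reject by
Definition~\ref{def:faith}. A nonadjacent pair $i,j$ is $d$-separated by the parent
set $S$ of whichever comes later in a topological order. Since $|S|\le q$, that
test is run and accepts. So the skeleton is correct.

If an unshielded triple $i-l-j$ is not a $v$-structure, this separating set must
contain $l$. If it is a $v$-structure, every test with $l\in S$ rejects. So the
$v$-structures are correct, and Meek's rules return the CPDAG.

\paragraph{Class (b)}
Take $m=2\Delta+1$, and let $\mathcal N$ be the neighbourhood of $i$. The set
$S=\mathcal N$ passes all its tests by the Markov property. Suppose $S$ omits some
$j\in\mathcal N$, and put $W=\mathcal N\setminus S$. Writing $h$ for differential
entropy,
\begin{align*}
I(i;W\mid S)&=h(X_i\mid X_S)-h(X_i\mid X_{[d]\setminus\{i\}})\\
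&\ge h(X_i\mid X_{[d]\setminus\{i,j\}})-h(X_i\mid X_{[d]\setminus\{i\}})\ge c^2 .
\end{align*}
So every passing set contains $\mathcal N$, and the smallest one equals
$\mathcal N$.

\paragraph{Classes (c) and (d)}
Take $m=3$ and let $|A|\le3$. Consider the subgraph on $A$ and its ancestors. Its
log-density $H(x_A,z)$ is the sum of its log-mechanisms, where $z$ lists the
variables outside $A$. Each $i\in A$ has at most two children in this subgraph.
Indeed, since the skeleton has no cycle, distinct children lead to distinct
members of $A\setminus\{i\}$. Thus $x_i$ occurs in at most three mechanisms, and
$H(\cdot,z)$ has width at most $6M$.

In class (d), each mechanism has at most two arguments, so $p_A\in\cP_2$ with $6M$
in place of $M$. In class (c), the function $H(\cdot,z)-H(0,z)$ has H\"older norm
at most $18M$, and $p_A$ is proportional to an average of its exponential. Hence
$\|\log p_A\|_{C^s}=O(1)$. As a function of at most three variables, $p_A$ then lies
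in $\cP_3$ with a larger constant in place of $M$.

Run Algorithm~\ref{alg:pc} at level one. In a polyforest, every nonadjacent pair is
$d$-separated by the empty set or by a single node. For an unshielded triple
$i-l-j$ that is not a $v$-structure, $\{l\}$ is such a set. The argument for class
(a) now applies.\qed

\begin{proof}[Proof of Corollary~\ref{cor:latent}]
Absorb the mechanisms without observed arguments into $\nu$, and let $H$ be the sum
of the other log-mechanisms. A mechanism with a hidden argument has at most $q$
observed ones. So $p\in\cP_{q+1}$, with width at most $2(\Delta+1)M$. On the event
\eqref{eq:good}, induction on the queries shows that the sample run and the oracle
run coincide.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slb}}

Use the family of Appendix~\ref{app:hard} with $\rho=\sqrt2\,c/\|\beta\|_1$. By
Lemma~\ref{lem:hard}, it suffices to choose $p_0$ so that $P_0$ and all
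$P_{j,\sigma}$ lie in the class, and the target of $P_0$ differs from that of every
$P_{j,\sigma}$. The groups are independent, so it suffices to check one group.

As $c\to0$, the densities $p_\sigma$ converge to $p_0$ uniformly in $x$ and
$\sigma$. Hence every conditional mutual information that is positive under $p_0$
is at least $c^2$ under both $p_0$ and $p_\sigma$, once $c$ is small enough.

\paragraph{Classes (a) and (d)}
Let $G_0$ consist of a complete DAG on $\{3,\dots,r\}$, with edges from each of these
nodes to both $1$ and $2$. Let $G_1$ be $G_0$ with the edge $1\to2$ added. Both have
in-degree at most $r-1$, and their skeletons differ. For a small constant
$\eta\in(0,r^{-2})$, put
\[
p_0(x)\propto\exp\Big(\eta\sum_{i<j,\ (i,j)\ne(1,2)}x_ix_j\Big).
\]
Then $p_0$ is Markov to $G_0$, and $p_\sigma$ is Markov to the complete DAG $G_1$.
For $B\subseteq[r]$ and distinct $i,j\in B$,
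\[
\partial_i\partial_j\log(p_0)_B=\eta\,\mathbf 1\big[\{i,j\}\ne\{1,2\}\big]
+\eta^2\operatorname{Cov}(Y_i,Y_j\mid X_B=x_B),
\]
where $Y_i$ is the sum of $X_l$ over the neighbours $l\notin B$ of $i$ in $G_0$. For
$\{i,j\}\ne\{1,2\}$, the right side is at least $\eta-\eta^2r^2>0$. For
$\{i,j\}=\{1,2\}$, we have $Y_1=Y_2$, so it is positive unless $B=[r]$.

Independence of $X_i$ and $X_j$ given $X_{B\setminus\{i,j\}}$ would force this
derivative to vanish. So the only pairwise CI statement that holds under $p_0$ is
the one for $1$ and $2$ given all other nodes. By \eqref{eq:signal}, that statement
has $I\ge c^2$ under $p_\sigma$. Thus $p_0$ and $p_\sigma$ have $I(i;j\mid S)\ge c^2$
for every triple that is not $d$-separated in $G_0$ and $G_1$, respectively. For
$r=2$, both graphs are directed forests and the mechanisms are $1$ and $p_\sigma$,
which covers class (d).

\paragraph{Class (b)}
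Let $p_0$ be uniform, with the empty graph. By symmetry, \eqref{eq:signal} holds for
every pair in the group. So $p_\sigma$ lies in the class with the complete graph on
$r$ nodes.

\paragraph{Class (c)}
For a small constant $\eta>0$, put
\[
p_0(x)=(1+\eta\cos2\pi x_1\cos2\pi x_3)(1+\eta\cos2\pi x_2\sin2\pi x_3).
\]
This density is Markov to $1\leftarrow3\to2$, with $X_3$ uniform and the two
displayed factors as mechanisms. The endpoints of each edge are dependent, both
marginally and given the third node. Also, $(X_1,X_2)$ is uniform on the square
under $p_0$, and hence under $p_\sigma$. So $p_\sigma$ is Markov to
$1\to3\leftarrow2$, and the mechanism of node $3$ is $p_\sigma$ itself. By
\eqref{eq:signal}, it meets the $v$-structure condition of
Definition~\ref{def:faith}. Both densities lie in the class, and their CPDAGs
differ.\qed

\end{document}
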